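# Exact Barriers Between the Stable Feasible Solutions of the ICA Kurtosis Objective Under the One-Bit-Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a whitened square mixture of $n$ sources with nonzero kurtoses, $p$ of them positive. Under the one-bit-matching condition, the kurtosis objective of independent component analysis (ICA) has $p!(n-p)!$ stable feasible solutions up to output signs. We ask how far the objective must fall on a continuous path from one of them to another. For all $n$, $p$ and kurtosis magnitudes, we prove that, with output signs ignored, no path in the orthogonal group does better than the best sequence of quarter turns exchanging two sources of the same kurtosis sign. Moreover, every optimal path has a lowest point at which exactly two sources are mixed. We also find the depth of each stable feasible solution in closed form, together with a region of attraction whose level is optimal when the kurtoses have one sign, or when $n\ge3$ and the matched weights lie within a factor of two.

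## 1 Introduction

In independent component analysis (ICA), one observes $\mathbf x=\mathbf A\mathbf s$, where the $n$ components of $\mathbf s$ are independent, and looks for a matrix $\mathbf W$ such that

$$\mathbf y=\mathbf W\mathbf x=\mathbf R\mathbf s,\qquad \mathbf R=\mathbf W\mathbf A, \tag{1}$$

reproduces the sources. In the square case, whitening makes $\mathbf R$ orthogonal. Separation then means that $\mathbf R$ is a signed permutation matrix [1], and such a matrix is called a *feasible solution*.

Likelihood and mutual information methods assign a model probability density function (pdf) to each output. The *one-bit-matching condition* asks that the kurtosis signs of the model pdf's correspond one to one with those of the sources. Liu, Chiu & Xu [2] reduced the criterion to a kurtosis objective $J(\mathbf R)$ and proved that its global maxima are feasible under this condition. Ma, Liu & Xu [3] treated all the local maxima for two sources, and Xu [4] approached the general case through programming on a polyhedral set. Zarzoso, Comon & Phlypo [5] showed that, for distinct weights and kurtoses, the global maximum of this objective also sorts the sources.

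Ma, Chen & Amari [6] examined the feasible solutions individually. With $p$ super-Gaussian sources, they found $p!(n-p)!$ stable ones up to signs, and observed that other feasible solutions can be saddle points. This raises a question that a local analysis cannot answer: *what separates the stable solutions from each other?* The answer says how large a loss of the objective an adaptive separator can suffer before its outputs may change places.

Later work concerns other parts of the landscape. For equal positive weights, Zhai et al. [7] conjectured that all the local maxima are feasible, and Boumal [8] and Jin [9] proved it. Siu [10] described the components of the sublevel and superlevel sets of orthogonally decomposable forms on the sphere, which corresponds to a single output. For neural networks, Brea et al. [11] constructed paths between permuted minima. Constructing paths bounds a barrier from above. We know of no earlier determination of the barriers of $J$, for which all paths must be controlled.

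In this paper, we determine these barriers for arbitrary nonzero weights under the one-bit-matching condition. Theorem 1 shows that, when output signs are ignored, exchanging two sources at a time is optimal among all continuous paths. The theorem depends on orthogonality: replacing the squared entries of $\mathbf R$ by an arbitrary doubly stochastic matrix already gives a wrong answer for $n=3$. Theorem 2 gives the depth of each stable solution, and shows that the cheapest exit can pass through one of the unstable feasible solutions of [6]. Theorem 3 gives an explicit region of attraction.

Section 2 sets up the problem and proves five lemmas. Section 3 contains the three theorems, and Section 4 concludes.

## 2 The Objective Function and Some Lemmas

Let $n\ge 2$. The objective of [2, 6], derived for whitened signals and model pdf's of zero skewness, is

$$J(\mathbf R)=\sum_{i,j=1}^n k_{ij}r_{ij}^4,\qquad k_{ij}=k_i^m\nu_j^s,\qquad \mathbf R\in O(n). \tag{2}$$

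Here $\nu_j^s\neq0$ is the kurtosis of source $j$, and $k_i^m\ne0$ has the sign of the kurtosis of model pdf $i$. We assume the one-bit-matching condition throughout, so that $k_i^m$ and $\nu_i^s$ are positive for $i\le p$ and negative for $i>p$. The sets $\{1,\dots,p\}$ and $\{p+1,\dots,n\}$ are the two *classes*, one of which may be empty.

Put $a_i=|k_i^m|$ and $b_j=|\nu_j^s|$. The matrix $\mathbf Z=(z_{ij})=(r_{ij}^2)$ is doubly stochastic. Dropping the negative terms of (2) gives

$$J\le F:=\sum_{i,j\text{ in the same class}}a_ib_jz_{ij}^2 .$$

A permutation $\pi$ is *matched* if it preserves the classes. We write $[\pi]$ for the set of signed permutation matrices supported on the entries $(i,\pi(i))$. For matched $\pi$ these are the stable feasible solutions of [6], and $J$ takes the value $V(\pi)=\sum_ik_{i\pi(i)}$ on them.

An *exchange* swaps $\pi(i)$ and $\pi(j)$ for two rows of the same class. It removes the weight $A=k_{i\pi(i)}+k_{j\pi(j)}$ and adds the weight $B=k_{i\pi(j)}+k_{j\pi(i)}$. It is realized by a quarter turn of the two rows, along which

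$$J=V(\pi)-A+A\cos^4\phi+B\sin^4\phi .$$

Define

$$h(A,B)=\min_t\,\{At^2+B(1-t)^2\}=\frac{AB}{A+B}.$$

The lowest value of $J$ on the quarter turn is

$$V(\pi)-A+h(A,B)=V(\pi)-\frac{A^2}{A+B}. \tag{3}$$

We call (3) the *level* of the exchange, and $A^2/(A+B)$ its *cost*. An exchange and its reverse have the same level. A *gate* is an orthogonal matrix with the same squared entries as the lowest point of an exchange. At a gate, two sources are mixed and the other $n-2$ are exactly separated. A *chain* is a sequence of exchanges.

To follow a general path, we attach permutations to each of its points. For a doubly stochastic $\mathbf Z$, define the *score*

$$L_\pi(\mathbf Z)=\sum_ik_{i\pi(i)}z_{i\pi(i)} .$$

A matched permutation is *leading* at $\mathbf Z$ if it has the largest score among the matched permutations. Denote this score by $L^*(\mathbf Z)$.

**Lemma 1.** *Let $\mathbf Z$ be doubly stochastic.*

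*(i) $F(\mathbf Z)\le L^*(\mathbf Z)$.*

*(ii) Any two leading permutations are linked by a sequence of leading permutations in which consecutive ones differ by a single cycle.*

*(iii) Suppose that leading permutations $\pi,\pi'$ differ exactly on a nonempty set $C$ of rows. Put $A=\sum_{i\in C}k_{i\pi(i)}$ and $B=\sum_{i\in C}k_{i\pi'(i)}$. Then their scores restricted to $C$ are equal, and are at most $h(A,B)$.*

**Proof:** Apply duality for the assignment problem [12] in each class. It gives numbers $s_i,t_j$ with $k_{ij}z_{ij}\le s_i+t_j$ within the classes and $\sum s_i+\sum t_j=L^*$. A matched permutation is leading exactly when equality holds on all its entries. Shifting a constant from the $t_j$ to the $s_i$, we make $\min t_j=0$ in each class. All the dual numbers are then nonnegative. Multiplying the inequalities by $z_{ij}$ and summing proves (i). Switching one cycle at a time uses only entries with equality, which proves (ii).

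For (iii), both restricted scores equal the sum of the dual numbers of the rows in $C$ and the columns in $\pi(C)=\pi'(C)$. Let $v$ range over those of these rows and columns whose dual number $\mu_v$ is positive. Let $x_v,y_v$ be the entries of $\mathbf Z$ selected in $v$ by $\pi,\pi'$. They are positive and $x_v+y_v\le1$. Since $A\ge\sum\mu_v/x_v$ and $B\ge\sum\mu_v/y_v$, for every $t$ we have

$$At^2+B(1-t)^2\ge\sum_v\mu_v\Big(\frac{t^2}{x_v}+\frac{(1-t)^2}{y_v}\Big)\ge\sum_v\frac{\mu_v}{x_v+y_v}\ge\sum_v\mu_v .\qquad\square$$

The next lemma supplies the information that double stochasticity misses.

**Lemma 2.** *Let $\mathbf Z=(r_{ij}^2)$ with $\mathbf R\in O(n)$. For positions $(i,i')$ and $(j,j')$ with $i\ne j$ and $i'\ne j'$, put*

$$y=z_{ij'},\qquad \xi=1-z_{ii'}-y,\qquad \zeta=1-z_{jj'}-y,\qquad \eta=1-z_{ji'}-z_{jj'} .$$

*If $\tau\ge1$ and $(1+\tau)y\le1$, then*

$$\eta\le y/\tau+\xi+\tau\zeta . \tag{4}$$

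**Proof:** All four quantities are nonnegative and $\eta\le y+\zeta$. This settles $\tau=1$, so let $\tau>1$.

Call the part of a vector outside the coordinates $i',j'$ its tail. The tails of the rows $\mathbf r_i,\mathbf r_j$ have squared norms $\xi,\eta$. The unit vector $\mathbf f=(\mathbf e_{j'}-r_{ij'}\mathbf r_i)/\sqrt{1-y}$ has a tail of squared norm $y\xi/(1-y)$. Since $\mathbf r_i\perp\mathbf r_j$, the component of $\mathbf r_j$ orthogonal to $\mathbf f$ has squared norm $\zeta/(1-y)$. Hence

$$\sqrt\eta\le\sqrt{\frac{y\xi}{1-y}}+\sqrt{\frac{\zeta}{1-y}}\le\sqrt{\frac\xi\tau}+\sqrt{\frac{(1+\tau)\zeta}{\tau}} .$$

As $(\tau-1)/\tau^2+1/\tau\le1$, the Cauchy–Schwarz inequality gives

$$\eta\le\frac{\tau}{\tau-1}\,\xi+(1+\tau)\zeta .$$

Multiply this by $1-1/\tau$ and add $1/\tau$ times $\eta\le y+\zeta$. The result is (4). $\square$

In Lemmas 3 and 4 we work with $N$ rows and $N$ columns of one class, renumbered so that $a_1\ge\dots\ge a_N$ and $b_1\ge\dots\ge b_N$. Values, scores and levels refer to this submatrix. By the rearrangement inequality, the identity $\iota$ has the largest value, $T=\sum_r a_rb_r$.

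An exchange of rows $i<j$ from $\sigma$ is *sorting* if $\sigma(i)>\sigma(j)$. It does not decrease $V$, and it decreases the number of inversions. If a sorting exchange removes the weight $x$, adds the weight $x'$ and costs at least $1$, then $x\le x'$ and (3) give

$$x\ge2,\qquad x'\le x^2-x. \tag{5}$$

**Lemma 3.** *Suppose that every sorting exchange from $\sigma$ costs at least $1$, and put $A=V(\sigma)$. Then either $\sigma=\iota$, or $A\ge2$ and $T\le A^2$.*

**Proof:** We use induction on $N$, the cases $N\le1$ being trivial. Let $\sigma\ne\iota$. Then $A\ge2$ by (5). If $\sigma(1)=1$, write $A=a_1b_1+A''$. By induction, $A''\ge2$ and $T\le a_1b_1+A''^2\le A^2$.

Otherwise put

$$q=\sigma(1),\quad j=\sigma^{-1}(1),\quad D=a_1b_q,\quad E=a_jb_1,\quad x=D+E .$$

The *remainder* is obtained by deleting rows $1,j$ and columns $1,q$. Let $A'=A-x$ be the value of $\sigma$ on the remainder, and $T'$ the largest value of a permutation of it. Comparison of the ordered weights, the induction hypothesis, and (5) for rows $1,j$ give

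$$\sum_{r\ge3}a_rb_r\le T'\le\max(A',A'^2),\qquad a_1b_1+a_jb_q\le x^2-x,\qquad x\ge2. \tag{6}$$

If $j=2$ or $q=2$, then $a_2b_2\le x$. If $j,q\ge3$, the entry $(2,2)$ lies in the remainder, so

$$a_2b_2\le\min(x^2,T')\le xA'. \tag{7}$$

In all cases, $T\le(x^2-x)+(x+xA')+(A'+A'^2)\le(x+A')^2$. $\square$

The following lemma is the main step. It will allow us to replace every long cycle by exchanges.

**Lemma 4.** *Let $N\ge3$, and let $\mathbf Z$ be the corresponding submatrix of $(r_{ij}^2)$ for some $\mathbf R\in O(n)$. Suppose that $\pi(i)\ne\pi'(i)$ for all $i$ and*

$$c\le\min\{L_\pi(\mathbf Z),\ L_{\pi'}(\mathbf Z),\ h(V(\pi),V(\pi'))\}.$$

*Then $\pi$ is joined to $\iota$ by a chain, possibly empty, all of whose levels exceed $c$.*

**Proof:** Call $\rho$ *anchored* if $\rho(1)=1$ or $\{\rho(1),\rho(2)\}=\{1,2\}$. Sorting exchanges preserve this property. Call a sorting exchange *admissible* if its result is anchored, or if it leaves the partners of row $1$ and column $1$ unchanged.

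Starting from $\pi$, perform admissible exchanges of level greater than $c$ as long as possible. The process stops at some $\sigma$. Either $\sigma$ is anchored, or row $1$ and column $1$ have the same partners as in $\pi$.

Suppose that $\sigma\ne\iota$. Put $A=V(\sigma)$ and $B=V(\pi')$. Since $A\ge V(\pi)>c$, we may rescale the weights so that $A-c=1$. Every admissible exchange from $\sigma$ now costs at least $1$. Also $h(A,B)\ge h(V(\pi),B)\ge A-1$, so

$$T\ge B\ge A^2-A. \tag{8}$$

We derive a contradiction in each of three cases.

*Case 1: $\sigma(1)=1$.* Write $X=a_1b_1$ and $A=X+A''$. All sorting exchanges are admissible, so Lemma 3 gives $A''\ge2$ and $T\le X+A''^2$. As $X$ is the largest weight, (5) gives $X\ge1$. Thus $2XA''\ge2X+A''$ and $T<A^2-A$, contrary to (8).

In the other cases we use the notation of the proof of Lemma 3. The exchange of rows $1,j$ and all the sorting exchanges within the remainder are admissible. Hence (6) holds, and so does (7) when $j,q\ge3$. Moreover $A'>0$ and

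$$A^2-A=x^2-x+(2x-1)A'+A'^2. \tag{9}$$

*Case 2: $j=q=2$, or $j,q\ge3$.* By (6) and (7), $T\le x^2-x+xA'+T'$. Since $T'<A'+A'^2$, this is less than (9), contrary to (8).

*Case 3: exactly one of $j,q$ equals $2$.* Transposing the problem if necessary, assume $j=2$ and $q\ge3$. Then $\sigma$ is not anchored, so $\pi(1)=q$ and $\pi(2)=1$.

As $a_2b_2\le E$, relations (6), (8) and (9) yield $(2x-2)A'\le E$. Since $E<x\le 2x-2$, we get $A'<1$ and $A'\le E/2$. By Lemma 3 the remainder is sorted, so $T'=A'$ and $\sigma(3)=2$.

Put $d=a_3b_2\le A'$ and $v=D+d$. The exchange of rows $1,3$ is admissible, so $v\ge2$ and $a_1b_2\le v^2-v$. Set $\tau=x-1\ge1$. Since $d<1$ and $2d\le E$,

$$a_1b_2\le D(D+2d-1)+d(d-1)\le\tau D,\qquad\text{that is,}\qquad b_2\le\tau b_q. \tag{10}$$

There are three possibilities for $\pi'$.

(a) *$\pi'(1)\ne1$.* Write $a_1=(a_1-a_2)+a_2$ and apply the rearrangement inequality. This gives

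$$B\le a_1b_2+a_2b_1+T'\le v^2-v+E+A' .$$

On the other hand,

$$(A^2-A)-(v^2-v)=(A-v)(A+v-1)\ge3(E+A'-d)>E+A' .$$

This contradicts (8).

(b) *$\pi'(1)=1$ and $\pi'(2)\ge q$.* By (6), the first two rows contribute at most $x^2-x$ to $B$. At most one other row uses column $q$, and it contributes at most $d\le A'$. The other entries form a partial matching of the remainder and contribute at most $T'=A'$. Thus $B\le x^2-x+2A'<A^2-A$, contrary to (8).

(c) *$\pi'(1)=1$ and $2\le\pi'(2)<q$.* Define $y,\xi,\zeta,\eta$ as in Lemma 2 for the positions $(1,q)$ and $(2,1)$. From $V(\pi)-L_\pi\le A-c=1$ we obtain

$$xy+D\xi+E\zeta\le1, \tag{11}$$

and this is strict unless $z_{3\pi(3)}=1$.

The weights of $\pi'$ in the rows $r\ge3$ sum to at most $T'=A'$. Indeed, replacing column $q$ by column $\pi'(2)$ does not decrease their sum, and gives a permutation of the remainder. Since $z_{2\pi'(2)}\le\eta$ and $L_{\pi'}\ge c=\tau+A'$, we obtain

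$$a_1b_1y+a_2b_2\eta\ge\tau, \tag{12}$$

and this is strict unless $z_{3\pi'(3)}=1$. As $\pi(3)\ne\pi'(3)$, at least one of (11) and (12) is strict.

By (11), $(1+\tau)y\le1$, so Lemma 2 applies. Using (11), then (6) and (10), then (4), and finally (12), we find

$$\tau\ge\tau xy+\tau D\xi+\tau E\zeta\ge a_1b_1y+a_2b_2\Big(\frac y\tau+\xi+\tau\zeta\Big)\ge a_1b_1y+a_2b_2\eta\ge\tau .$$

One of the outer inequalities is strict, which is impossible. $\square$

**Remark 1.** Beyond double stochasticity, this proof uses only one instance of (4), in Case 3(c). It concerns the two entries of weights $D$ and $E$, with $1+\tau=(D+E)/(V(\sigma)-c)$. Both weights exceed the weight $d$ of another entry of $\sigma$, because $d<1<D$ and $d\le E/2$.

We return to the full matrix. Fix a matched $\pi$, and renumber the sources so that it is the identity. Put $d_i=k_{ii}$. Choose indices $\alpha$ and $\omega$ that minimize $d_i$ in the two classes, and call all other indices *strong*. Put $\lambda=\min(z_{\alpha\omega},z_{\omega\alpha})$. If one class is empty, choose just one index and omit every term containing $\lambda$.

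**Lemma 5.** *Let $\delta>0$ be at most the cost of every exchange from $\pi$. For $\mathbf R\in O(n)$, define $\theta\ge0$ by*

$$\theta\delta=\sum_id_i(1-z_{ii})-\lambda(d_\alpha+d_\omega).$$

*Then*

$$1-z_{ii}\le\theta+\lambda\ \text{ for all }i,\qquad\sum_{i\le p<j}z_{ij}\le\theta+\lambda. \tag{13}$$

*If $\theta\le1$, then also*

$$V(\pi)-F\ge\delta(2\theta-\theta^2)+(d_\alpha+d_\omega)\lambda^2. \tag{14}$$

**Proof:** Since $(a_i+a_j)(b_i+b_j)\ge(\sqrt{d_i}+\sqrt{d_j})^2$, the exchange of rows $i,j$ costs at most $\max(d_i,d_j)$. Hence $d_i\ge\delta$ for every strong $i$.

Form $\mathbf Z'$ by subtracting $\lambda$ from $z_{\alpha\omega},z_{\omega\alpha}$ and adding it to $z_{\alpha\alpha},z_{\omega\omega}$. Put $m_i=1-z'_{ii}$. Then $\sum d_im_i=\theta\delta$, so the $m_i$ of the strong indices sum to at most $\theta$.

One of $z'_{\alpha\omega},z'_{\omega\alpha}$ is zero. In its row, in its column, and in the off-diagonal block containing it, all the off-diagonal mass belongs to strong rows or columns. Thus $m_\alpha,m_\omega\le\theta$, and that block has mass at most $\theta$. The two off-diagonal blocks have equal mass, so (13) follows. With one class, the same argument applies to the row of the single chosen index.

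If $\theta=0$, then $\mathbf Z'=\mathbf I$ and (14) is immediate. Let $0<\theta\le1$. Since all $m_i\le\theta$, the matrices

$$\mathbf Z_s=\mathbf I+s(\mathbf Z'-\mathbf I),\qquad0\le s\le1/\theta,$$

are doubly stochastic. We claim that $\pi$ is leading at all of them.

If not, continuity and Lemma 1(ii) give some $s<1/\theta$ at which $\pi$ and some $\pi'$ are both leading and differ by one cycle $C$. Let $A,B$ be their weights on $C$. Their common score on $C$ exceeds $c:=A-\delta$, so $h(A,B)>c$ by Lemma 1(iii). If $|C|=2$, we have an exchange costing less than $\delta$, which is excluded.

If $|C|\ge3$, then $C$ contains two strong indices and $A\ge2\delta$. Hence $h(A,B)>A/2$ and $B>A$, so $\pi$ is not sorted on $C$. Run the proof of Lemma 4 for $\mathbf Z_s$ on $C$. No exchange from $\pi$ has level above $c$, so it stops at $\sigma=\pi$. By Remark 1, it reaches a contradiction provided that (4) holds for $\mathbf Z_s$ and its transpose at positions $(i,i),(j,j)$, where $i,j$ are strong and $1+\tau=(d_i+d_j)/\delta$.

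At these positions, the quantities $y,\xi,\zeta,\eta$ of $\mathbf Z_s$ are $s$ times those of $\mathbf Z$. For $\mathbf Z$ and its transpose,

$$(1+\tau)y\le(d_im_i+d_jm_j)/\delta\le\theta\le1 .$$

So Lemma 2 gives (4) for them, and (4) is homogeneous. This proves the claim.

Now $F(\mathbf Z_s)=V(\pi)-2s\theta\delta+s^2\kappa$ for a constant $\kappa$. At $s=1/\theta$, Lemma 1(i) gives $F(\mathbf Z_s)\le L_\pi(\mathbf Z_s)=V(\pi)-\delta$, whence $\kappa\le\theta^2\delta$. Take $s=1$ and use $F(\mathbf Z)\le F(\mathbf Z')-(d_\alpha+d_\omega)\lambda^2$ to obtain (14). $\square$

## 3 The Main Results

For distinct matched permutations $\pi,\sigma$, define

$$H(\pi,\sigma)=\sup_\gamma\ \min_{0\le t\le1}J(\gamma(t)),$$

where $\gamma$ ranges over the continuous paths in $O(n)$ that start in $[\pi]$ and end in $[\sigma]$. The *barrier* from $\pi$ to $\sigma$ is $V(\pi)-H(\pi,\sigma)$.

**Theorem 1.** *Under the one-bit-matching condition, for any distinct matched permutations $\pi$ and $\sigma$,*

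$$H(\pi,\sigma)=\max_{\text{chains from }\pi\text{ to }\sigma}\ \ \min_{\text{exchanges in the chain}}\ \text{level}. \tag{15}$$

*The supremum is attained, and every path attaining it passes through a gate at which $J=H(\pi,\sigma)$.*

**Proof:** Let $c$ be the right side of (15). Concatenating quarter turns gives a path on which the minimum of $J$ is $c$.

Call two matched permutations *equivalent* if they are joined by a chain, possibly empty, all of whose levels exceed $c$. Then $\pi$ and $\sigma$ are not equivalent.

Let $\gamma$ be any path from $[\pi]$ to $[\sigma]$. At its endpoints the only leading permutations are $\pi$ and $\sigma$, respectively. For each equivalence class, the set of times at which it contains a leading permutation is closed. These finitely many sets cover $[0,1]$, and at least two are nonempty. By connectedness, two of them meet. So at some point $\mathbf R$ of the path there are inequivalent leading permutations $\rho,\rho'$.

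By Lemma 1(ii), we may assume that they differ by a single cycle $C$, which lies in one class. Let $c_C$ be their common score on $C$, and put $V_0=\sum_{i\notin C}k_{i\rho(i)}$. By Lemma 1(i),

$$J(\mathbf R)\le L_\rho(\mathbf Z)\le V_0+c_C. \tag{16}$$

Suppose that $|C|\ge3$. By Lemma 1(iii), Lemma 4 applies on $C$ with the threshold $c_C$, both to $\rho$ and to $\rho'$. It joins them, through the sorted matching on $C$, by a chain whose levels in the full problem exceed $V_0+c_C$. As they are inequivalent, some level of this chain is at most $c$. Hence $J(\mathbf R)<c$.

Suppose that $|C|=2$. By Lemma 1(iii), the exchange from $\rho$ to $\rho'$ has level at least $V_0+c_C$. By inequivalence, its level is at most $c$. Hence $J(\mathbf R)\le c$. This proves (15).

Finally, let $J\ge c$ on the whole path. Only the case $|C|=2$ is then possible, the exchange has level $c$, and equality holds throughout (16). Therefore $z_{i\rho(i)}=1$ for every $i\notin C$. Up to signs, $\mathbf R$ lies on the quarter turn from $\rho$ to $\rho'$. Since $J(\mathbf R)=c$, it is the gate. $\square$

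The barriers have a closed form in the common situation where one model pdf is used for all the super-Gaussian outputs and one for all the sub-Gaussian outputs.

**Corollary 1.** *Suppose in addition that $k_i^m$ is constant on each class. Let $\underline b_j$ be the smallest $b_l$ in the class of $j$. Then*

$$V(\pi)-H(\pi,\sigma)=\max\Big\{\tfrac12a_j(b_j+\underline b_j):\ \pi^{-1}(j)\ne\sigma^{-1}(j)\Big\}.$$

**Proof:** All matched permutations have the same value, and exchanging sources $j,l$ costs $a_j(b_j+b_l)/2$. Every source that changes its output takes part in some exchange, which gives the lower bound. Conversely, the sources to be moved can be rearranged arbitrarily by exchanging them with a weakest source of their class. $\square$

Thus the cheapest way to swap two strong sources can involve a third source, even when that source ends where it began.

**Remark 2.** The doubly stochastic relaxation does not give the true barriers. Take $p=n=3$, $a=(10,1,\varepsilon)$ and $b=(3,20,5)$. As $\varepsilon\to0$, the costs of the three exchanges from the identity tend to $2500/253$, $45/4$ and $16$. By Theorem 1, every orthogonal path to another ordering loses at least the smallest cost. However, on the straight segment of doubly stochastic matrices leading to the cycle $1\mapsto2\mapsto3\mapsto1$, the largest loss tends to $50^2/(50+205)=2500/255$, which is smaller.

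**Remark 3.** Output signs must be ignored in Theorem 1. Take $k^m=\nu^s=(1,1,-1)$, and rotate $\mathbf I$ through a half turn in the plane spanned by $(1,1,0)$ and $(0,0,1)$. With $t=\cos\phi$,

$$J=\tfrac14(1+6t^2+t^4)+t^4-(1-t^2)^2\ge-\tfrac34 .$$

The path ends at a stable feasible solution with $r_{33}=-1$. Quarter turns in coordinate planes can reverse $r_{33}$ only by visiting a signed permutation matrix with $r_{33}=0$, where $J=-1$.

We next find the depth of a single stable solution, and here signs are taken into account. As in Lemma 5, renumber the sources so that $\pi$ is the identity. Define

$$\delta(\pi)=\min_{i<j}\delta_{ij},\qquad
\delta_{ij}=\begin{cases}\dfrac{(a_ib_i+a_jb_j)^2}{(a_i+a_j)(b_i+b_j)},& i,j\text{ in the same class},\\[3mm](a_i+a_j)(b_i+b_j),& i,j\text{ in different classes}.\end{cases} \tag{17}$$

**Theorem 2.** *Assume the one-bit-matching condition, and let $\mathbf R^*\in[\pi]$ with $\pi$ matched. A path that starts at $\mathbf R^*$ and satisfies $J>V(\pi)-\delta(\pi)$ throughout reaches no other feasible solution. On the other hand, a rotation of two rows leads from $\mathbf R^*$ to another stable feasible solution, possibly differing only in signs, with $\min J=V(\pi)-\delta(\pi)$.*

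**Proof:** Apply Lemma 5 with $\delta=\delta(\pi)$. We have $F-J\ge(a_\alpha b_\omega+a_\omega b_\alpha)\lambda^2$. Adding this to (14) and using $\delta_{\alpha\omega}\ge\delta$, we get

$$V(\pi)-J\ge\delta\,[\,1-(1-\theta)^2+\lambda^2\,]\qquad\text{whenever }\theta\le1. \tag{18}$$

On the path, $\theta$ starts at $0$ and by (18) cannot reach $1$. Then (18) gives $\theta+\lambda<1$. By (13), no diagonal entry ever vanishes, which proves the first statement.

For the second, let $i,j$ attain the minimum in (17). If they are in the same class, use their exchange. Otherwise, rotate rows $i,j$ through a half turn. Along it,

$$V(\pi)-J=(d_i+d_j)(1-\cos^4\phi)+(a_ib_j+a_jb_i)\sin^4\phi .$$

The largest loss is $\delta_{ij}$, reached after a quarter turn. The path ends at $\mathbf R^*$ with two signs reversed. $\square$

**Remark 4.** In the last case, the lowest point of the path is a signed permutation matrix that does not preserve the classes. So the unstable feasible solutions found in [6] can be the cheapest exits from the stable ones. This happens, for example, at the identity for $k^m=\nu^s=(1,\varepsilon,-\varepsilon,-1)$ with small $\varepsilon$, where the depth is $4\varepsilon^2$.

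When all the kurtoses have one sign, (18) becomes an error bound. With $u=\sum_id_i(1-r_{ii}^2)$, it reads

$$V(\pi)-J\ge2u-u^2/\delta(\pi)\qquad\text{for }u\le\delta(\pi).$$

Equality holds for every such $u$ along the cheapest exchange.

Finally, put $\delta_0=\min\{\delta(\pi),\,d_\alpha+d_\omega\}$, with $\delta_0=\delta(\pi)$ if one class is empty.

**Theorem 3.** *In the setting of Theorem 2, let $U$ be the connected component of $\{J>V(\pi)-\delta_0\}$ containing $\mathbf R^*$. Then $\mathbf R^*$ is the only critical point of $J$ in $U$, and the gradient ascent flow on $O(n)$ converges to $\mathbf R^*$ from every point of $U$. If $\delta_0=\delta(\pi)$, then $\delta_0$ cannot be replaced by a larger number.*

**Proof:** Let $U'\supseteq U$ be the component of $\{F>V(\pi)-\delta_0\}$ containing $\mathbf R^*$. Apply Lemma 5 with $\delta=\delta_0$. As in the preceding proof, (14) gives $\theta+\lambda<1$ on $U'$. Thus, throughout $U'$,

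$$r_{ii}\ne0\ \text{ for all }i,\qquad\sum_{i\le p<j}r_{ij}^2<1. \tag{19}$$

Let $\mathbf R\in U$ be a critical point of $J$. We first show that it is block diagonal, which needs proof only if both classes are nonempty.

By the CS decomposition [13], $\mathbf R=\mathbf Q_1\mathbf G\mathbf Q_2$, where $\mathbf Q_1,\mathbf Q_2\in O(p)\times O(n-p)$ and $\mathbf G$ rotates disjoint coordinate planes through angles $\phi_l$ between zero and a right angle. Each of these planes has one axis in each class. The sum in (19) equals $\sum_l\sin^2\phi_l$, so every $\cos\phi_l$ is positive.

Keep $\mathbf Q_1,\mathbf Q_2$ fixed. Then $F$ is a convex function $f$ of the cosines, and $F-J$ is a positive definite quartic form $g$ in the sines. Criticality gives

$$\sin\phi_l\,\partial_lf+\cos\phi_l\,\partial_lg=0 .$$

If some sine is nonzero, Euler's identity yields an $l$ with $\sin\phi_l\,\partial_lg>0$, and therefore $\partial_lf<0$. By convexity, increasing $\phi_l$ to a right angle keeps $F\ge F(\mathbf R)$. This path stays in $U'$ and ends by violating (19). Hence $\mathbf R$ is block diagonal, and so it is also critical for $F$.

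Next we use the rotation at a pivot entry from Jin [9], but follow it over a finite distance. Put $w_{ij}=k_{ij}z_{ij}\ge0$. Choose an entry $(i,j)$ with $0<r:=|r_{ij}|<1$. After reordering and a change of sign,

$$\mathbf R=\begin{pmatrix}r&\sqrt{1-r^2}\,\mathbf v^T\\ \sqrt{1-r^2}\,\mathbf u&\mathbf M-r\,\mathbf u\mathbf v^T\end{pmatrix},$$

where $\mathbf u,\mathbf v$ are unit vectors, $\mathbf M\mathbf v=0$, and $\mathbf M$ maps $\mathbf v^\perp$ isometrically onto $\mathbf u^\perp$. Replacing $r$ by $x\in[0,1]$ gives a path $\mathbf R(x)$ in $O(n)$, along which

$$F(\mathbf R(x))=k_{ij}x^4+\Lambda(1-x^2)^2+\chi(x)$$

with $\Lambda\ge0$ and $\chi$ convex. If all the other $w$'s in row $i$ and column $j$ are at most $\mu$, then $\Lambda(1-r^2)\le2\mu$. The derivative of $F(\mathbf R(x))$ vanishes at $x=r$, so

$$F(\mathbf R(x))-F(\mathbf R)\ge(x-r)^2\big[(k_{ij}+\Lambda)(x^2+2xr+3r^2)-2\Lambda\big].$$

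The bracket is at least $6w_{ij}-4\mu$ for $r\le x\le1$, and at least $3w_{ij}-4\mu$ for $0\le x\le r$.

Suppose that $\mathbf R$ is not diagonal. Let $w^*>0$ be the largest $w_{ij}$ among the entries with $0<z_{ij}<1$. By (19), no off-diagonal entry has $z_{ij}=1$.

If some off-diagonal entry has $w_{ij}\ge\frac23w^*$, use it as the pivot with $\mu=w^*$, and increase $x$ to $1$. Otherwise $w^*$ is attained at a diagonal entry. Use that entry with $\mu=\frac23w^*$, and decrease $x$ to $0$. In both cases $F\ge F(\mathbf R)$ along the path, and a diagonal entry vanishes at its end. This contradicts (19).

So $\mathbf R$ is diagonal. The signs of the diagonal entries are constant on $U'$, and hence $\mathbf R=\mathbf R^*$. An ascent trajectory from $\mathbf R_0\in U$ stays in the compact set $U\cap\{J\ge J(\mathbf R_0)\}$, and all its limit points are critical. It therefore converges to $\mathbf R^*$.

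Finally, for any number larger than $\delta(\pi)$, Theorem 2 puts another stable feasible solution in the corresponding component. $\square$

**Remark 5.** The equality $\delta_0=\delta(\pi)$ holds when all the kurtoses have one sign. It also holds when $n\ge3$ and $\max d_i\le2\min d_i$, because some exchange then costs at most $\max d_i\le d_\alpha+d_\omega$. When $d_\alpha+d_\omega<\delta(\pi)$, we do not know whether Theorem 3 remains true with $\delta(\pi)$ in place of $\delta_0$. Theorems 1 and 2 have no such restriction.

## 4 Conclusion

We have determined the barriers between the stable feasible solutions of the kurtosis objective under the one-bit-matching condition. With output signs ignored, the best path between any two of them can be built from exchanges of two sources, and every best path has a lowest point at which all the other sources are exactly separated. The depth of each stable solution is the explicit minimum (17), attained either at a two-source mixture or at an unstable feasible solution.

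Besides the case left open in Remark 5, one computational question remains. For general weights, (15) is a bottleneck problem on $p!(n-p)!$ vertices, and we do not know whether it can be solved in time polynomial in $n$.
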